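\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cross}{\mathfrak{S}}
\newcommand{\cl}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\yn}{y_\emptyset}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\newcommand{\BS}{\textup{\textbf{(B3}$_\Sigma$\textbf{)}}}

\begin{document}

\title{When does multidimensional screening have a unique solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
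\thanks{{\em JEL classification:} C61, D42, D82.}

\begin{abstract}
A monopolist sells a multidimensional line of products to agents whose types she cannot observe. Figalli, Kim and McCann showed that her strategies form a convex set precisely when the preference function $b(x,y)$ is non-negatively cross-curved at every agent-product pair. We fix $b$, her cost and the outside option, and determine how much of this condition her problem needs. Assume dimension $n\ge2$, diminishing returns, and a product space whose interior contains every product worth trading. Then the following are equivalent: (i) the cross-curvature is non-negative at those pairs which gain from trade; (ii) the strategies under which no sale loses money form a convex set, on which profit is concave; (iii) the optimal allocation is unique for every distribution of agents; (iv) it is unique for every positive polynomial density. Thus a strictly weaker curvature hypothesis already yields a convex program, and its failure at a single pair destroys uniqueness. The equivalence is false in one dimension.
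\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a screening problem, a principal posts prices for products $y\in Y$ and each agent $x\in X$ buys the one he likes best. She knows the value $b(x,y)$ of each product to each type, her cost $c(y)$, and the distribution $\mu$ of types, but she cannot tell one customer from another. Her prices are held in check by a null product $\yn$, which is always available at cost. The one-dimensional theory is classical \cite{MussaRosen}. In several dimensions, Armstrong \cite{Armstrong} and Rochet and Chon\'e \cite{RochetChone} analyzed preferences which are linear in the type. For general $b$, Carlier \cite{Carlier} recast the problem as an optimization over $b$-convex indirect utilities.

Figalli, Kim and McCann \cite[Theorem 3.2]{FKM} proved that the $b$-convex functions form a convex set if and only if $b$ has non-negative cross-curvature on all of $\cl X\times\cl Y$. They call this condition \hyp{B3}. For suitable costs it makes the principal's problem a convex program with a unique solution. Pass \cite{Pass} studied the same question when the dimensions of $X$ and $Y$ differ. McCann and Zhang \cite{McCannZhang} allowed utilities which are nonlinear in price, and gave necessary and sufficient conditions for concavity of the objective. L\'eger, Todeschi and Vialard \cite{LTV} extended the characterization to arbitrary sets, using a synthetic form of \hyp{B3}. The condition also underlies the regularity theory of McCann, Rankin and Zhang \cite{MRZ}.

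These characterizations concern the set of {\em all} indirect utilities, and so leave two questions open. First, many of those utilities involve sales at a loss, which no optimizing principal would make. Is all of \hyp{B3} needed to obtain a convex program? Second, an optimization over a non-convex set may be well behaved, and may even be convex in other variables. Does anything go wrong for the principal when \hyp{B3} fails? At the end of \cite[\S3]{FKM} it is suggested, without proof, that uniqueness may then be lost.

We answer both questions for given data $(b,c,\yn)$. What matters is the sign of the cross-curvature on the set $\Sigma$ of pairs $(x,y)$ which gain from trade. If it is non-negative there, the principal's problem is a convex program, however negative the cross-curvature may be elsewhere (Theorem~\ref{T:suff}). If it is negative at one point of $\Sigma$ and $n\ge2$, some positive polynomial density of agents admits two optimal allocations (Theorem~\ref{T:main}). The cost is fixed in advance in this statement, so no amount of convexity in $c$ makes up for negative cross-curvature. The standing hypotheses are listed in Section~\ref{S:hyp}. By letting the outside option vary, we also show that the full condition \hyp{B3} is necessary for uniqueness (Corollary~\ref{C:B3}), which confirms the suggestion of \cite{FKM}.

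\section{Hypotheses: preferences, costs and gains from trade}\label{S:hyp}

Throughout, $b$ satisfies the basic hypotheses of \cite{FKM}:

\smallskip\noindent
\hyp{B0} $X,Y\subset\R^n$ are bounded open sets and $b\in C^4(\cl X\times\cl Y)$;

\noindent
\hyp{B1} for all $(x,y)\in\cl X\times\cl Y$, the maps $D_xb(x,\cdot)$ on $\cl Y$ and $D_yb(\cdot,y)$ on $\cl X$ are diffeomorphisms onto their images;

\noindent
\hyp{B2} for all such $(x,y)$, the sets $D_xb(x,Y)$ and $D_yb(X,y)$ are convex.

\smallskip
A curve $y_t$ in $\cl Y$ is a {\em segment seen from $x$} if $D_xb(x,y_t)$ is affine in $t$. Segments $x_\tau$ seen from $y$ are defined symmetrically. By \hyp{B1}--\hyp{B2}, segments with prescribed endpoints exist and are unique. The {\em cross-curvature} is
$$
\cross(x,y)[\xi,\eta]:=\big(b_{ij,kl}-b_{ij,r}\,b^{r,m}\,b_{m,kl}\big)\xi^i\xi^j\eta^k\eta^l .
$$
Here indices before and after the comma denote derivatives in $x$ and $y$ respectively, $(b^{r,m})$ is the inverse of $(b_{m,r})$, and repeated indices are summed. The chain rule gives
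\begin{equation}\label{cross}
\partial_\tau^2\partial_t^2\,b(x_\tau,y_t)\big|_{(\tau_0,t_0)}=\cross(x_{\tau_0},y_{t_0})[\dot x_{\tau_0},\dot y_{t_0}]
\end{equation}
whenever $x_\tau$ is a segment seen from $y_{t_0}$ {\em or} $y_t$ is a segment seen from $x_{\tau_0}$; see also \cite[Lemma 4.5]{KM10}. We write $\cross(x,y)\ge0$ if $\cross(x,y)[\xi,\eta]\ge0$ for all $\xi,\eta$. Condition \hyp{B3} asks for this on all of $\cl X\times\cl Y$.

Fix a continuous cost $c:\cl Y\to\R$ and a null product $\yn\in\cl Y$. The reservation utility is $u_\emptyset(x):=b(x,\yn)-c(\yn)$. Define the {\em surplus} and the {\em gains-from-trade set} by
$$
s(x,y):=b(x,y)-c(y)-u_\emptyset(x),\qquad \Sigma:=\{(x,y)\in\cl X\times\cl Y\mid s(x,y)\ge0\}.
$$
Our curvature condition is

\smallskip\noindent
\BS\ $\cross(x,y)\ge0$ for all $(x,y)\in\Sigma$.

\smallskip
For fixed $x$, the marginal surplus $q=D_xs(x,y)$ is a coordinate on $\cl Y$. It ranges over a compact convex set $K_x$ and vanishes at $\yn$. Let $y_x(q)$ be the inverse map, and put
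$$
\sigma_x(q):=s(x,y_x(q)),\qquad \Sigma_x:=\{q\in K_x\mid\sigma_x(q)\ge0\}\ni0 .
$$
A product maximizing $s(x,\cdot)$ is {\em efficient} for $x$. The following hypotheses on the cost are used only where stated:

\smallskip\noindent
\hyp{C0} $c\in C^2(\cl Y)$;

\noindent
\hyp{C1} (interior trade) $s<0$ on $\cl X\times\partial Y$;

\noindent
\hyp{C2} (diminishing returns) for each $x\in\cl X$, the set $\Sigma_x$ is convex and $\sigma_x$ is strictly concave on it.

\smallskip\noindent
Under \hyp{C0}, hypothesis \hyp{C2} implies the following weaker property at each $x$:

\smallskip\noindent
\hyp{C2w} if $\sigma_x(q')\ge\sigma_x(q)\ge0$ and $q'\ne q$, then $D\sigma_x(q)\cdot(q'-q)>0$.

\begin{remark}[Origin of the hypotheses]\label{R:origin}
The tensor $\cross$ was introduced by Ma, Trudinger and Wang \cite{MTW} to study the smoothness of optimal transport. Loeper \cite{Loeper} related its sign to a maximum principle, and Kim and McCann \cite{KM10,KM12} introduced \hyp{B3}. Up to a translation and an additive constant, $-\sigma_x$ is the function $a(q)$ of \cite[Proposition 4.3]{FKM}. It is shown there to be convex when \hyp{B3} holds and $c$ is $b^*$-convex, meaning a supremum of functions $b(x,\cdot)-\mathrm{const}$. It is strictly convex under each hypothesis of the uniqueness theorem \cite[Theorem 4.5]{FKM}. Those hypotheses therefore imply both \BS\ and \hyp{C2}.
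\end{remark}

\section{Results on the principal's problem}

We measure utility in excess of $u_\emptyset$. For $u:\cl X\to\R$, set
$$
\partial^bu(x):=\{y\in\cl Y\mid u(x')\ge u(x)+s(x',y)-s(x,y)\text{ for all }x'\in\cl X\}.
$$

\begin{definition}[Strategies and profits]
A {\em strategy} is a function $u\ge0$ on $\cl X$ with $\partial^bu(x)\ne\emptyset$ for all $x$. Its {\em profit} from type $x$ is
$$
\pi_u(x):=\max_{y\in\partial^bu(x)}s(x,y)-u(x),
$$
and $\Gamma_u(x)$ denotes the set of products attaining this maximum. We write $\U$ for the set of strategies, and
$$
\W:=\{u\in\U\mid\pi_u\ge0\text{ on }\cl X\}
$$
for the set of {\em loss-free} strategies.
\end{definition}

Thus $u\in\U$ exactly when $u+u_\emptyset$ is a $b$-convex function dominating $u_\emptyset$. The number $\pi_u(x)$ is the markup (price minus cost) paid by $x$ when ties are broken in the principal's favour, as in \cite[Remark 4.2]{FKM}. Given a Borel probability measure $\mu$ on $\cl X$, the principal solves
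\begin{equation}\label{problem}
\max_{u\in\U}\int\pi_u\,d\mu .
\end{equation}
The maximum is attained, and is unchanged if $\U$ is replaced by $\W$ (Lemma~\ref{L:basic}). We say {\em the optimal allocation is unique} if, for any two maximizers $u_0$ and $u_1$, the set $\Gamma_{u_0}(x)\cup\Gamma_{u_1}(x)$ is a single point for $\mu$-a.e.\ $x$. Finally, each finite set $Z\subset X$ has a {\em profit possibility set}
$$
P(Z):=\{z\in\R^Z\mid z\le\pi_u|_Z\text{ for some }u\in\U\}.
$$

\begin{theorem}[Curvature, convexity and uniqueness]\label{T:main}
Let $n\ge2$, and fix $(b,c,\yn)$ satisfying \hyp{B0}--\hyp{B2} and \hyp{C0}--\hyp{C2}. The following are equivalent.
\begin{enumerate}
\item[(a)] The cross-curvature is non-negative on $\Sigma$; that is, \BS\ holds.
\item[(b)] The set $\W$ is convex.
\item[(c)] The set $\W$ is convex, and $u\mapsto\pi_u(x)$ is concave on $\W$ for each $x\in\cl X$.
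\item[(d)] The optimal allocation is unique for every $\mu$.
\item[(e)] It is unique for every $\mu$ supported on a finite subset of $X$.
\item[(f)] It is unique for every $\mu$ whose density on $X$ is a polynomial positive on $\cl X$.
\item[(g)] The set $P(Z)$ is convex for every finite $Z\subset X$.
\end{enumerate}
\end{theorem}

Statement (c) makes \eqref{problem} a convex program for every $\mu$. Statements (d)--(g) do not depend on how strategies are parameterized. Varying the data gives the following sharper form of the necessity of \hyp{B3}.

\begin{corollary}[Uniqueness characterizes \hyp{B3}]\label{C:B3}
Let $n\ge2$ and assume \hyp{B0}--\hyp{B2}.
\begin{enumerate}
\item[(i)] Condition \hyp{B3} holds if and only if {\rm(f)} holds for every $(c,\yn)$ satisfying \hyp{C0}--\hyp{C2}.
\item[(ii)] Fix $c\in C^2(\cl Y)$ such that each $\sigma_x$ is strictly concave on $K_x$, and each $x\in X$ has its efficient product in $Y$. (Neither property depends on $\yn$.) Then \hyp{B3} holds if and only if {\rm(f)} holds for every $\yn\in Y$.
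\end{enumerate}
\end{corollary}

In the three examples below, $c(y)=|y|^2/2$, $\yn=0$, and $\eps>0$ is small. We write $B_R$ for the open ball of radius $R$ about the origin. Since balls are uniformly convex, \hyp{B0}--\hyp{B2} survive small smooth perturbations of $x\cdot y$, as does strict concavity of each $\sigma_x$ on $K_x$.

\begin{example}[New convex programs]\label{E:new}
Take $X=B_1$, $Y=B_3$ and $b=x\cdot y+\eps\beta(x-y)$. Here $\beta$ is smooth, with $\beta(z)=|z|^4$ for $|z|\le5/4$ and $\beta(z)=-|z|^4$ for $|z|\ge3/2$. In these two regions, for unit vectors,
$$
\cross[\xi,\eta]=\pm8\eps\big(1+2(\xi\cdot\eta)^2\big)+O(\eps^2).
$$
At $\eps=0$ we have $\Sigma=\{|y-x|\le|x|\}$. So for small $\eps$ the set $\Sigma$ lies in the first region, and \hyp{C0}--\hyp{C2} and \BS\ hold. However, if $|x|=4/5$ and $y$ is efficient for $-x$, then $\cross(x,y)$ is negative in all directions. Thus \hyp{B3} fails, and it fails on any smaller product space which retains the efficient products. These properties persist for all $(b,c)$ nearby in $C^4\times C^2$.
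\end{example}

\begin{example}[Non-uniqueness near the bilinear model]\label{E:RC}
Take $n\ge2$, $X=B_3$, $Y=B_1$ and $b=x\cdot y-\eps|x|^2|y|^2$. Every product is efficient for some type, and each type has one efficient product, which varies continuously. So $c$ is strictly $b^*$-convex, and every hypothesis of \cite[Theorem 4.5]{FKM} holds except \hyp{B3}. Indeed $\cross=-4\eps+O(\eps^2)$ on unit vectors. If $|x|=1/2$, then $\sigma_x$ has an interior maximizer $e\ne0$, and Theorem~\ref{T:nec} below applies at $e/2$. By Proposition~\ref{P:unique}, the optimal allocation is not unique for some positive polynomial density, however small $\eps$ is.
\end{example}

\begin{example}[One dimension is different]\label{E:1D}
Take $X=(1,2)$, $Y=(-1,5)$ and $b=xy+\frac\eps2y^2\log x$. Then \hyp{C0}--\hyp{C2} hold and $\Sigma\subset\{y\ge0\}$, while
$$
\cross(x,y)[1,1]=-\frac{\eps}{x(x+\eps y)}<0
$$
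everywhere. For $u\in\W$, any selection $y(x)\in\Gamma_u(x)$ is non-negative and non-decreasing, and $u(x)=u(1)+\int_1^xs_x(z,y(z))\,dz$. Conversely, any such $y(\cdot)$ and any $u(1)\ge0$ define a strategy with $y(x)\in\partial^bu(x)$. Since $s$ is strictly concave in $y$ and $s_x$ is convex in $y$, the markup $s(x,y(x))-u(x)$ is a concave function of $(u(1),y(\cdot))$, strictly so in $y(x)$. This classical argument gives (d)--(g), although (a) fails.
\end{example}

\section{Mathematical formulation of the three steps}

Theorem~\ref{T:main} is assembled from three results, each of which needs fewer hypotheses. The first holds in every dimension and uses neither \hyp{C0} nor \hyp{C1}. By Remark~\ref{R:origin}, it applies to all the convex programs of \cite{FKM}.

\begin{theorem}[Sufficiency]\label{T:suff}
Assume \hyp{B0}--\hyp{B2} and \BS. Suppose that for each $x\in\cl X$ the set $\Sigma_x$ is convex and $\sigma_x$ is concave on it. Then {\rm(c)} holds. If \hyp{C2} holds, then so does {\rm(d)}.
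\end{theorem}

The second result is the main step. It recovers the curvature at one pair from the profit possibility sets.

\begin{definition}[Accessible products]
A point $q\in K_x$ is {\em accessible} if some $C^1$ path $\gamma:[0,1]\to K_x$ from $0$ to $q$ satisfies $(\sigma_x\circ\gamma)'>0$ on $[0,1]$.
\end{definition}

\begin{theorem}[Necessity at accessible pairs]\label{T:nec}
Let $n\ge2$, and assume \hyp{B0}--\hyp{B2}, \hyp{C0} and {\rm(g)}. Suppose that \hyp{C2w} holds at $\bar x\in X$, and that $\sigma_{\bar x}$ attains its maximum in the interior of $K_{\bar x}$. Then every accessible interior point $q_*$ of $K_{\bar x}$ satisfies
$$
\cross(\bar x,y_{\bar x}(q_*))\ge0\qquad\text{and}\qquad D^2\sigma_{\bar x}(q_*)\le0 .
$$
\end{theorem}

For $b=x\cdot y$, $c=|y|^2/2$, $\yn=0$ and large $Y$, the set $\Sigma_x$ is a ball centred at the efficient product, with $0$ on its boundary. When $n\ge2$, a path can spiral around the centre while the surplus increases, so products on the far side are accessible too. This is why the necessary and sufficient conditions match.

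The third result connects uniqueness with (g).

\begin{proposition}[Uniqueness forces convexity]\label{P:unique}
Assume \hyp{B0}. Let $\M$ be a convex, weakly-$*$ dense set of probability measures on $\cl X$. If {\rm(g)} fails, then some $\mu\in\M$ has optimal strategies $u_0,u_1\in\W$ such that $\Gamma_{u_0}(x)$ and $\Gamma_{u_1}(x)$ are disjoint on a set of types which is not $\mu$-negligible.
\end{proposition}

Since Theorem~\ref{T:nec} also yields concavity of the surplus, we obtain a joint characterization of preferences and costs.

\begin{corollary}[The condition on the cost is necessary too]\label{C:joint}
Let $n\ge2$. Assume \hyp{B0}--\hyp{B2}, \hyp{C0}--\hyp{C1}, and \hyp{C2w} at every $x\in\cl X$. Then each $\Sigma_x$ is convex. Moreover, {\rm(c)} and {\rm(g)} are each equivalent to the following: \BS\ holds and each $\sigma_x$ is concave on $\Sigma_x$.
\end{corollary}

\section{Discussion and conclusions}

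Under the hypotheses of Theorem~\ref{T:main}, there are only two kinds of model. In one, the principal faces a convex program and her optimal allocation is unique for every population. In the other, uniqueness fails for some finite population and for some smooth one. No change of variables repairs a model of the second kind: if the profits $\pi(x)$ were concave functions of a parameter ranging over a convex set, then every $P(Z)$ would be convex. Example~\ref{E:1D} shows that this dichotomy depends on having more than one dimension.

\begin{remark}[Limits of the results]
Hypothesis \hyp{C1} says that the boundary of $Y$ never restricts trade. It excludes $b^*$-convex costs, for which every product is efficient for some type. We use it only to show that Theorem~\ref{T:nec} applies on a dense subset of $\Sigma$. Without it, Theorems~\ref{T:suff} and~\ref{T:nec} and Corollary~\ref{C:B3}(ii) remain available, but we do not determine what is needed at inaccessible pairs, or at types whose efficient product lies on $\partial Y$. Nor do we prove a converse without \hyp{C2w}. The density in Proposition~\ref{P:unique} is found indirectly, and a particular density may have a unique optimum even when \BS\ fails. Finally, as in \cite{FKM}, lotteries over products are not offered.
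\end{remark}

\section{Proofs}

An {\em item} $(y,m)$ consists of a product and a markup. It gives type $x$ the utility $s(x,y)-m$. A {\em menu} is a compact set $M\subset\cl Y\times[0,\infty)$ containing $(\yn,0)$, and we put
$$
u_M(x):=\max_{(y,m)\in M}s(x,y)-m .
$$
The next lemma is standard. Carlier and Zhang \cite{CarlierZhang}, for instance, prove existence by deleting unprofitable items.

\begin{lemma}[Loss-free strategies suffice]\label{L:basic}
\
\begin{enumerate}
\item[(i)] Each $u_M$ lies in $\W$. If $(y,m)\in M$ is a best item for $x$, then $\pi_{u_M}(x)\ge m$.
\item[(ii)] For each $u\in\U$ there is $w\in\W$ with $\pi_w\ge\pi_u$, such that $\Gamma_u(x)\subset\Gamma_w(x)$ wherever $\pi_w(x)=\pi_u(x)$.
\item[(iii)] The set $\W$ is compact in $C(\cl X)$, and $(u,x)\mapsto\pi_u(x)$ is bounded and upper semicontinuous on $\W\times\cl X$.
\end{enumerate}
Consequently \eqref{problem} is attained in $\W$, and uniqueness of the optimal allocation need only be checked among maximizers in $\W$.
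\end{lemma}

\begin{proof}
(i) A best item satisfies $y\in\partial^bu_M(x)$ and $s(x,y)-u_M(x)=m\ge0$.

(ii) Take the items $(y,\pi_u(x))$ with $y\in\Gamma_u(x)$ and $\pi_u(x)\ge0$, add $(\yn,0)$, and let $M$ be the closure. Then $w:=u_M\le u$. Where $\pi_u(x)\ge0$ we have $w(x)=u(x)$ and $\Gamma_u(x)\subset\partial^bw(x)$. Elsewhere $\pi_w\ge0>\pi_u$. Both claims follow.

(iii) Strategies inherit the modulus of continuity of $s$, and on $\W$ both $u$ and $\pi_u$ take values in $[0,\max s]$. If $u_k\to u$ uniformly, $x_k\to x$, and $\Gamma_{u_k}(x_k)\ni y_k\to y$, then $y\in\partial^bu(x)$. This proves upper semicontinuity and closedness of $\W$. Compactness follows from the Arzel\`a--Ascoli theorem.

Existence now follows from Fatou's lemma. If $u$ is optimal, then so is the $w$ in (ii), and $\Gamma_u\subset\Gamma_w$ holds $\mu$-a.e.
\end{proof}

\subsection{Sufficiency}

We interpolate products along segments as in \cite{FKM}, using a computation of Kim and McCann \cite{KM12}. Two further points allow us to stay inside $\Sigma$. An agent can only be tempted by an item which gives him positive utility, and the agents who gain from a given product form a convex set (Lemma~\ref{L:buyers}).

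\begin{proof}[Proof of Theorem~\ref{T:suff}]
Let $u_0,u_1\in\W$ and $u_t:=(1-t)u_0+tu_1$. Fix $x\in\cl X$, choose $y_i\in\Gamma_{u_i}(x)$ for $i=0,1$, and join them by the segment $y_t$ seen from $x$. Since $s(x,y_i)=u_i(x)+\pi_{u_i}(x)\ge0$, the hypotheses on $\sigma_x$ give $(x,y_t)\in\Sigma$ and
\begin{equation}\label{markup}
m_t:=s(x,y_t)-u_t(x)\ge(1-t)\pi_{u_0}(x)+t\pi_{u_1}(x)\ge0 .
\end{equation}
Fix $x'\in\cl X$ and put $F(t):=s(x',y_t)-m_t$. This differs from $b(x',y_t)-b(x,y_t)$ by an affine function of $t$.

We claim that $F''(t_0)\ge0$ whenever $F(t_0)>0$. In that case $s(x',y_{t_0})>0$. By Lemma~\ref{L:buyers}, the segment $x_\tau$ from $x$ to $x'$ seen from $y_{t_0}$ satisfies $(x_\tau,y_{t_0})\in\Sigma$. Consider
$$
k(\tau):=\partial_t^2\big[b(x_\tau,y_t)-b(x,y_t)\big]_{t=t_0}.
$$
Then $k(0)=0$, and $k'(0)=0$ because $D_xb(x,y_t)$ is affine in $t$. Also $k''\ge0$, by \eqref{cross} and \BS. Hence $F''(t_0)=k(1)\ge0$.

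Now $F(i)\le u_i(x')$ for $i=0,1$, and $t\mapsto u_t(x')$ is affine and non-negative. On any component of $\{t\mid F(t)>u_t(x')\}$, the function $F(t)-u_t(x')$ would be positive and convex, and would vanish at the endpoints. This is impossible, so $F(t)\le u_t(x')$ for all $t$. Since $x'$ was arbitrary, $y_t\in\partial^bu_t(x)$. Therefore $u_t\in\U$ and $\pi_{u_t}(x)\ge m_t$, and \eqref{markup} gives (c).

Assume \hyp{C2} and let $u_0,u_1\in\W$ be optimal. Wherever $\Gamma_{u_0}(x)\cup\Gamma_{u_1}(x)$ has more than one point, we can choose $y_0\ne y_1$. The first inequality in \eqref{markup} is then strict at $t=1/2$. Since $u_{1/2}$ cannot beat the optimum, this happens only on a $\mu$-negligible set.
\end{proof}

\subsection{Necessity}

In this subsection the hypotheses of Theorem~\ref{T:nec} are in force. The difficulty is that (g) supplies a strategy with good profits, but says nothing about its utilities. We therefore add two groups of auxiliary types. Earning enough from the first group puts a floor under the utility of $\bar x$. Earning enough from the second puts a ceiling on the utilities of some of its neighbours. The two bounds together constrain the product which $\bar x$ buys.

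Translate $X$ so that $\bar x=0$, and label products by $q\in K:=K_0$. Write $s(x,q)$ for the surplus in this labelling, and set
$$
\sigma(q):=s(0,q),\qquad G(x,q):=s(x,q)-\sigma(q),\qquad S(x):=\max_Ks(x,\cdot).
$$
Then $s(x,0)=0$ and $D_xs(0,q)=q$. Hence, uniformly in $q\in K$,
\begin{equation}\label{first}
s(x',q)-s(x,q)=(x'-x)\cdot q+o(|x'-x|)\qquad\text{as }x,x'\to0 .
\end{equation}
The function $G$ does not involve $c$, and $D_x^iD_q^jG$ is continuous for $i,j\le2$. With $A_\xi(q):=D^2_{xx}s(0,q)[\xi,\xi]$, Taylor's theorem gives
\begin{equation}\label{second}
G(x,q)=x\cdot q+\tfrac12A_x(q)+o(|x|^2)\qquad\text{in }C^2(K).
\end{equation}
By \eqref{cross}, the curvature inequality we seek says that $D^2A_\xi(q_*)\ge0$ for all $\xi$.

Let $e$ be the interior maximizer of $\sigma$, which is unique by \hyp{C2w}. Maximizers $e_x$ of $s(x,\cdot)$ tend to $e$ as $x\to0$, and $G(x,e)\le S(x)-\sigma(e)\le G(x,e_x)$. Therefore
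\begin{equation}\label{envelope}
S(x)=\sigma(e)+x\cdot e+o(|x|).
\end{equation}
Put $\nu:=D\sigma(q_*)$. Accessibility gives $\nu\ne0$ and $0<\sigma(q_*)<\sigma(e)$.

Define
$$
\rho(x,x',t):=\min\{s(x',q)-s(x,q)\mid q\in K,\ s(x,q)\ge t\}.
$$
A product in $\Gamma_u(x)$ has surplus $\pi_u(x)+u(x)$. So every $u\in\U$ satisfies
\begin{equation}\label{rent}
\pi_u(x)+u(x)\ge t\quad\Longrightarrow\quad u(x')\ge u(x)+\rho(x,x',t).
\end{equation}

\begin{lemma}[Least rents]\label{L:link}
Let $p\in K$ with $0<\sigma(p)<\sigma(e)$. Suppose $x\to0$, $t\to\sigma(p)$, and $x'-x=h\,D\sigma(p)$ with $h\downarrow0$. Then the minimizers defining $\rho(x,x',t)$ converge to $p$, and $\rho(x,x',t)/h\to D\sigma(p)\cdot p$.
\end{lemma}

\begin{proof}
By \eqref{first}, the objective divided by $h$ converges uniformly to $D\sigma(p)\cdot q$. By \hyp{C2w}, $\sigma(p+\tau(e-p))>\sigma(p)$ for small $\tau>0$, so each such point is eventually admissible. Any limit $\bar q$ of minimizers therefore satisfies $D\sigma(p)\cdot\bar q\le D\sigma(p)\cdot p$. It also satisfies $\sigma(\bar q)\ge\sigma(p)$. By \hyp{C2w} again, $\bar q=p$.
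\end{proof}

A {\em chain} is a sequence $0=p_0,p_1,\dots,p_k$ in $K$, with $k\ge1$, such that
\begin{equation}\label{chain}
\sigma(p_{i-1})<\sigma(p_i)<\sigma(e),\qquad D\sigma(p_i)\cdot(p_i-p_{i-1})>0\qquad(1\le i\le k).
\end{equation}
A fine subdivision of the path leading to $q_*$ is a chain. Since the conditions \eqref{chain} are open, every point near $q_*$ is also the last point of a chain.

\begin{lemma}[A floor under the utility of type $0$]\label{L:floor}
Let $p=p_k$ be the last point of a chain, and let $\theta>0$. There are a finite menu $M_0$, types $z_1,\dots,z_k\in X$, a number $r\in(0,\theta)$, and $p'\in K$ with $|p'-p|<\theta$, such that:
\begin{enumerate}
\item[(i)] if $u\in\U$ and $\pi_u(z_i)\ge\sigma(p_i)$ for all $i$, then $u(0)\ge r$;
\item[(ii)] $u_{M_0}=r+G(\cdot,p')$ in a neighbourhood of $0$;
\item[(iii)] if $M$ is obtained from $M_0$ by adding finitely many items with markups at least $\sigma(p)$, then $\pi_{u_M}(z_i)\ge\sigma(p_i)$ for all $i$.
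\end{enumerate}
\end{lemma}

\begin{proof}
We space the types at rapidly decreasing distances. For small $\kappa>0$ put
$$
z_{k+1}:=0,\qquad z_i:=z_{i+1}-\kappa^iD\sigma(p_i)\qquad(i=k,\dots,1).
$$
Define $r_1:=0$ and
$$
r_{i+1}:=r_i+\rho\big(z_i,z_{i+1},\sigma(p_i)+r_i\big),
$$
and let $p_i'$ be a minimizer for this $\rho$. By Lemma~\ref{L:link} and induction, $r_i\to0$ and $p'_i\to p_i$ as $\kappa\to0$. Take $r:=r_{k+1}$ and $p':=p_k'$. Under the hypothesis of (i), induction using \eqref{rent} gives $u(z_i)\ge r_i$ for $i\le k+1$. This proves (i).

Let $M_0$ consist of the null item and the items $(p_i',m_i)$, where $m_i:=s(z_i,p_i')-r_i\ge\sigma(p_i)$. Denote their utilities by $w_0:=0$ and $w_i:=s(\cdot,p_i')-m_i$. By construction $w_i(z_i)=r_i=w_{i-1}(z_i)$ for $1\le i\le k$, and $w_k(0)=r$. For $j>i$ we have $z_j-z_i=\kappa^i(D\sigma(p_i)+O(\kappa))$. So \eqref{first} and \eqref{chain} give
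$$
(w_i-w_{i-1})(z_j)=\kappa^i\big(D\sigma(p_i)\cdot(p_i-p_{i-1})+o(1)\big)>0
$$
for small $\kappa$. Taking $j=k+1$ shows that $w_k>\dots>w_0$ at $0$, which gives $r>0$ and (ii). For $j\le k$ we find $w_j=w_{j-1}>\dots>w_0$ at $z_j$. Thus $z_j$ has a best item in $M$ which is either new or of index at least $j$. Its markup is at least $\sigma(p_j)$, and (iii) follows from Lemma~\ref{L:basic}(i).
\end{proof}

\begin{lemma}[Averaging two products]\label{L:average}
Let $p,p',r$ be as in Lemma~\ref{L:floor}, with $\sigma(p)<\sigma(q_*)-r$ and $\nu\cdot(q_*-p')>0$. Let finitely many vectors $\xi_j,d_j$ satisfy
\begin{equation}\label{exposed}
d_j\cdot\nu=1,\qquad d_j\cdot(\xi_j-\xi_i)>0\quad(i\ne j),\qquad\xi_j\cdot(q_*-p')\ge0 .
\end{equation}
Let $x_j=\eps\xi_j+o(\eps)$ be types such that $G(x_j,q_*)>G(x_j,p')$ for small $\eps>0$. Then for each sufficiently small $\eps$ there is a neighbourhood $N$ of $q_*$ with the following property. For all $q^+,q^-\in N$ there is $\hat q\in K$ with
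\begin{equation}\label{average}
\sigma(\hat q)\ge\frac{\sigma(q^+)+\sigma(q^-)}2,\qquad
G(x_j,\hat q)\le\frac{G(x_j,q^+)+G(x_j,q^-)}2\quad\text{for all }j .
\end{equation}
\end{lemma}

\begin{proof}
We attach to each $x_j$ a type $\ell_j$ who buys his efficient product. These types are placed so that they all pay the same markup, which stops them from imitating one another.

{\em Step 1: the types $\ell_j$.} Fix $T>\max_j\xi_j\cdot(e-q_*)$. For $\delta>0$ put
$$
q_j:=q_*+\delta d_j,\qquad\nu_j:=D\sigma(q_j),\qquad
\tau_j:=\frac{T-\xi_j\cdot(e-q_*)}{\nu_j\cdot(e-q_j)},\qquad\zeta_j:=\xi_j+\tau_j\nu_j .
$$
By \hyp{C2w}, $\nu\cdot(e-q_*)>0$. So as $\delta\to0$, each $\tau_j$ has a limit $\tau_j^0>0$, and $d_i\cdot(\zeta_j-\xi_i)\to\tau_j^0+d_i\cdot(\xi_j-\xi_i)$. Using \eqref{exposed}, fix $\delta$ so small that $q_j\in K$, $\tau_j>0$, $\sigma(q_*)<\sigma(q_j)<\sigma(e)$, and
\begin{equation}\label{zeta}
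\zeta_j\cdot(q_*-p')>0,\qquad d_j\cdot(\zeta_j-\xi_j)>\max\{0,\,d_i\cdot(\zeta_j-\xi_i)\}\quad(i\ne j).
\end{equation}
For $\tau>0$ and $\ell=x_j+\eps\tau\nu_j$, consider
$$
m_j(\eps,\tau):=S(\ell)-r-G(x_j,q_*)-\rho(x_j,\ell,\sigma(q_j)).
$$
This is continuous in $\tau$. By \eqref{first}, \eqref{envelope} and Lemma~\ref{L:link},
$$
\frac{m_j(\eps,\tau)-\sigma(e)+r}{\eps}\longrightarrow\xi_j\cdot(e-q_*)+\tau\,\nu_j\cdot(e-q_j)\qquad\text{as }\eps\to0 .
$$
The limit is strictly increasing in $\tau$ and equals $T$ at $\tau_j$. The intermediate value theorem therefore provides $\tau_j(\eps)\to\tau_j$ such that
\begin{equation}\label{equal}
m_j(\eps,\tau_j(\eps))=\sigma(e)-r+\eps T\qquad\text{for every }j .
\end{equation}
Set $\ell_j:=x_j+\eps\tau_j(\eps)\nu_j=\eps\zeta_j+o(\eps)$ and $\rho_j:=\rho(x_j,\ell_j,\sigma(q_j))$. Let $q_j'$ be a minimizer for $\rho_j$, and let $e_j$ maximize $s(\ell_j,\cdot)$. Then $q_j'\to q_j$ and $e_j\to e$ as $\eps\to0$.

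{\em Step 2: a family of menus.} For $q$ near $q_*$, put $a_j(q):=r+G(x_j,q)$. Form $M(q)$ by adding to $M_0$ the following three tiers of items:
$$
\begin{array}{c|c|c|c}
\text{intended buyer}&\text{product}&\text{markup}&\text{utility function}\\\hline
0&q&\sigma(q)-r&\alpha\\
x_j&q_j'&s(x_j,q_j')-a_j(q)&\beta_j\\
\ell_j&e_j&S(\ell_j)-a_j(q)-\rho_j&\gamma_j
\end{array}
$$
For every $q$ we have the identities
\begin{equation}\label{ties}
\alpha(0)=r=u_{M_0}(0),\qquad\beta_j(x_j)=\alpha(x_j),\qquad\gamma_j(\ell_j)=\beta_j(\ell_j).
\end{equation}
We claim that for small $\eps$, and for $q$ near $q_*$, each intended buyer yields a profit at least equal to the markup listed for him.

First take $q=q_*$. As $\eps\to0$, the markups in the three tiers tend to $\sigma(q_*)-r$, $\sigma(q_j)-r$ and $\sigma(e)-r$. So for small $\eps$ they all exceed $\sigma(p)$, and they increase strictly from one tier to the next. By Lemma~\ref{L:basic}(i), it suffices to check that each buyer likes his own item at least as much as those in $M_0$, in earlier tiers, and in his own tier.

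For type $0$ this is \eqref{ties}. If $x=\eps\zeta+o(\eps)$, then \eqref{first} and Lemma~\ref{L:floor}(ii) give
\begin{align*}
\beta_i(x)-\alpha(x)&=\eps\delta\,d_i\cdot(\zeta-\xi_i)+o(\eps),\\
\alpha(x)-u_{M_0}(x)&=G(x,q_*)-G(x,p')=\eps\,\zeta\cdot(q_*-p')+o(\eps).
\end{align*}
By \eqref{exposed}, \eqref{zeta} and the hypothesis on $x_j$, it follows that for $i\ne j$,
\begin{equation}\label{slack}
\begin{aligned}
&\alpha>u_{M_0}\ \text{ and }\ \alpha>\beta_i&&\text{at }x_j,\\
&\beta_j>\alpha>u_{M_0}\ \text{ and }\ \beta_j>\beta_i&&\text{at }\ell_j .
\end{aligned}
\end{equation}
In particular the $\ell_j$ are distinct. It remains to compare items in the last tier. Their markups are equal by \eqref{equal}, so
$$
\gamma_j(\ell_j)-\gamma_i(\ell_j)=S(\ell_j)-s(\ell_j,e_i)\ge0 .
$$
Equality for some $i\ne j$ would make the interior product $e_i$ efficient for both $\ell_i$ and $\ell_j$. Then $D_yb(\ell_i,\cdot)=Dc=D_yb(\ell_j,\cdot)$ at that product, contrary to \hyp{B1}. So this inequality is strict as well.

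This proves the claim at $q_*$. With $\eps$ fixed, the finitely many strict inequalities persist for $q$ in a neighbourhood $N$ of $q_*$, while \eqref{ties} holds identically. So the claim holds on $N$, and Lemma~\ref{L:floor}(iii) applies to each $M(q)$ with $q\in N$.

{\em Step 3: averaging.} Let $Z$ consist of $0$ and all the $z_i$, $x_j$ and $\ell_j$. Since $P(Z)$ is convex, some $u\in\U$ earns from each type in $Z$ at least the average of the profits under $M(q^+)$ and $M(q^-)$. Write $\bar\sigma$ and $\bar a_j$ for the averages of $\sigma(q^\pm)$ and $a_j(q^\pm)$. Lemma~\ref{L:floor} gives $u(0)\ge r$. Since $s(x_j,q_j')\ge\sigma(q_j)$, Step 2 gives
$$
\pi_u(0)\ge\bar\sigma-r,\qquad\pi_u(x_j)\ge\sigma(q_j)-\bar a_j,\qquad\pi_u(\ell_j)\ge S(\ell_j)-\bar a_j-\rho_j .
$$
Because $\pi_u+u\le S$, the last inequality implies $u(\ell_j)\le\bar a_j+\rho_j$. If $u(x_j)>\bar a_j$, the middle inequality and \eqref{rent} would give $u(\ell_j)\ge u(x_j)+\rho_j>\bar a_j+\rho_j$. Hence $u(x_j)\le\bar a_j$. Any $\hat q\in\Gamma_u(0)$ now satisfies
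$$
\sigma(\hat q)=\pi_u(0)+u(0)\ge\bar\sigma,\qquad G(x_j,\hat q)\le u(x_j)-u(0)\le\bar a_j-r .
$$
This is \eqref{average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:nec}]
Fix a unit vector $\xi$ not parallel to $\nu$, and a vector $d$ with $d\cdot\xi=0$ and $d\cdot\nu=1$. We choose small positive parameters $\phi,\lambda,\theta,\eps,h$, in this order.

{\em Step 1: the neighbours of type $0$.} By \eqref{second} there is $C_0$ such that $|D^2_qG(x,q)|\le C_0|x|^2$ for small $x$ and all $q\in K$. Given $\phi>0$, choose $\lambda$ so small that $p:=q_*-\lambda d$ is the last point of a chain, $\sigma(p)<\sigma(q_*)$, and $16C_0\lambda|d|^2<\phi$. Apply Lemma~\ref{L:floor} and put $d':=(q_*-p')/\lambda$. For small $\theta$,
$$
r<\sigma(q_*)-\sigma(p),\qquad|d'|\le2|d|,\qquad d'\cdot\nu\ge\tfrac12 .
$$
Choose an orthonormal basis $\xi_1,\dots,\xi_{n-1}$ of the hyperplane orthogonal to $d'$, in such a way that $\xi_1\to\xi$ as $\theta\to0$. Put $\xi_n:=\nu$, and let $f_1,\dots,f_n$ be the basis dual to $\xi_1,\dots,\xi_n$. For $1\le k<n$ set
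$$
\xi_{-k}:=-\xi_k,\qquad d_{\pm k}:=f_n\pm2f_k,\qquad d_n:=f_n .
$$
These $2n-1$ pairs $(\xi_j,d_j)$ satisfy \eqref{exposed}.

The map $x\mapsto D_qG(x,q_*)=x+O(|x|^2)$ is a diffeomorphism near $0$. We may therefore define $x_j=\eps\xi_j+O(\eps^2)$ by
\begin{equation}\label{neighbours}
D_qG(x_n,q_*)=\eps\nu,\qquad D_qG(x_j,q_*)=\eps\xi_j+\eps^2\phi\nu\quad(j\ne n).
\end{equation}
Then $G(x_n,q_*)-G(x_n,p')=\eps\lambda\,d'\cdot\nu+O(\eps^2)>0$. For $j\ne n$ we have $|x_j|\le2\eps$ and $\xi_j\cdot d'=0$, so Taylor expansion about $q_*$ gives
$$
G(x_j,q_*)-G(x_j,p')\ge\lambda\eps^2\big(\phi/2-8C_0\lambda|d|^2\big)>0 .
$$
Thus Lemma~\ref{L:average} applies.

{\em Step 2: locating the averaged product.} Fix a small $\eps$ and $\eta\in\R^n$. Take $q^\pm=q_*\pm h\eta$, let $\hat q$ satisfy \eqref{average}, and put $\Delta:=\hat q-q_*$. We claim that $\Delta=O(h^2)$ as $h\to0$. The constants in $O(h^2)$ may depend on $\eps$.

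On $K$ we have $|D_qG(x_j,\cdot)-\eps\xi_j|\le C_1\eps^2$, with $C_1$ independent of $\eps$. Since \eqref{average} gives $G(x_j,\hat q)\le G(x_j,q_*)+O(h^2)$, we obtain
\begin{equation}\label{pin}
\xi_j\cdot\Delta\le C_1\eps|\Delta|+O(h^2)\qquad\text{for all }j .
\end{equation}
Also $\sigma(\hat q)\ge\sigma(q_*)-O(h^2)$. So for a large constant $C_2$ and small $h$, the point $q^h:=q_*-C_2h^2\nu$ satisfies $0\le\sigma(q^h)<\sigma(\hat q)$. By \hyp{C2w}, $D\sigma(q^h)\cdot(\hat q-q^h)>0$. As $D\sigma(q^h)=\nu+O(h^2)$ and $K$ is bounded, this yields $\xi_n\cdot\Delta\ge-O(h^2)$. Together with \eqref{pin}, it bounds $|\xi_k\cdot\Delta|$ for $k=1,\dots,n$. Hence
$$
|\Delta|\le C_3\eps|\Delta|+O(h^2),
$$
with $C_3$ independent of $\eps$. The claim follows once $C_3\eps<1$.

{\em Step 3: second derivatives.} Let $\Phi$ be any non-negative linear combination of $-\sigma$ and the functions $G(x_j,\cdot)$ for which $D\Phi(q_*)=0$. By \eqref{average} and Step 2,
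$$
\tfrac12h^2D^2\Phi(q_*)[\eta,\eta]+o(h^2)\ge\Phi(\hat q)-\Phi(q_*)=O(h^4).
$$
Thus $D^2\Phi(q_*)\ge0$. By \eqref{neighbours}, we may take for $\Phi$ either of
$$
\eps^{-1}G(x_n,\cdot)-\sigma,\qquad\eps^{-2}\big(G(x_1,\cdot)+G(x_{-1},\cdot)\big)-2\phi\sigma .
$$
Letting $\eps\to0$ and using \eqref{second}, we find
$$
D^2\sigma(q_*)\le0,\qquad D^2A_{\xi_1}(q_*)\ge2\phi\,D^2\sigma(q_*).
$$
Now let $\theta\to0$ and then $\phi\to0$ to obtain $D^2A_\xi(q_*)\ge0$. Since $n\ge2$, the unit vectors not parallel to $\nu$ are dense in the sphere, so this holds for every $\xi$.
\end{proof}

\subsection{From uniqueness to convexity}

Step 2 below is a form of the classical argument which deduces convexity from differentiability of a support function. Step 3 discounts all markups by a fixed proportion, a device we take from Madar\'asz and Prat \cite{MadaraszPrat}.

\begin{proof}[Proof of Proposition~\ref{P:unique}]
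Suppose that for each $\mu\in\M$, any two optimal $u_0,u_1\in\W$ satisfy $\Gamma_{u_0}(x)\cap\Gamma_{u_1}(x)\ne\emptyset$ for $\mu$-a.e.\ $x$. We prove (g).

{\em Step 1: optimal profits agree $\mu$-a.e.} Given such $u_0$ and $u_1$, choose $y(x)\in\Gamma_{u_0}(x)\cap\Gamma_{u_1}(x)$ for $x$ in a set $E$ of full measure. Put $m:=\max\{\pi_{u_0},\pi_{u_1}\}$, and let $M$ be the closure of $\{(y(x),m(x))\mid x\in E\}\cup\{(\yn,0)\}$. Every item of $M$ gives utility at most $\min\{u_0,u_1\}$, and $(y(x),m(x))$ attains this bound at $x$. So $\pi_{u_M}\ge m$ on $E$. Optimality forces $\pi_{u_0}=\pi_{u_1}$ $\mu$-a.e.

{\em Step 2: convexity for groups of agents.} Let $\mu_1,\dots,\mu_N\in\M$ be mutually absolutely continuous, and put $T_i(u):=\int\pi_u\,d\mu_i$. Each $T_i$ is bounded and upper semicontinuous on the compact set $\W$. We claim that every $z$ in the convex hull of $T(\W)\subset\R^N$ satisfies $z\le T(u)$ for some $u\in\W$.

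On the simplex of probability vectors $\lambda\in\R^N$, the function
$$
H(\lambda):=\max_{u\in\W}\lambda\cdot(T(u)-z)
$$
is continuous and non-negative. Let $\lambda$ minimize it. Fix $i$, let $v_i$ be the $i$-th vertex, and let $u_t$ attain the maximum at $(1-t)\lambda+tv_i$, where $0<t<1$. Then
$$
H(\lambda)\le H((1-t)\lambda+tv_i)\le(1-t)H(\lambda)+t\,(T_i(u_t)-z_i),
$$
so $T_i(u_t)-z_i\ge H(\lambda)\ge0$. Let $u^i$ be a limit point of $u_t$ as $t\to0$. By upper semicontinuity, $T_i(u^i)\ge z_i$ and $u^i$ is optimal for $\sum_j\lambda_j\mu_j\in\M$. By Step 1 and mutual absolute continuity, $T(u^1)=\dots=T(u^N)$. Hence $T(u^1)\ge z$.

{\em Step 3: passing to single types.} Let $Z=\{x_1,\dots,x_N\}$. Choose $\mu_i^k\in\M$ converging weakly-$*$ to $\delta_{x_i}$ as $k\to\infty$. After replacing $\mu_i^k$ by $(1-\frac1k)\mu_i^k+\frac1{kN}\sum_j\mu_j^k$, we may assume that for each $k$ these measures are mutually absolutely continuous. Let $T^k$ be the corresponding map.

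Given $u\in\W$, choose $y_i\in\Gamma_u(x_i)$ and put $m_i:=\pi_u(x_i)$. Add $(y_0,m_0):=(\yn,0)$. For $\theta\in(0,1)$, let $u^\theta$ be the strategy generated by the items $(y_j,(1-\theta)m_j)$. We have $s(x_i,y_j)-m_j\le s(x_i,y_i)-m_i$. So if $m_j<m_i$, then
$$
s(x,y_j)-(1-\theta)m_j<s(x,y_i)-(1-\theta)m_i
$$
at $x=x_i$, and hence nearby. Thus $\pi_{u^\theta}\ge(1-\theta)m_i$ near $x_i$, and
$$
\liminf_{k\to\infty}T_i^k(u^\theta)\ge(1-\theta)\pi_u(x_i).
$$

Now take $u_0,u_1\in\W$ and $t\in[0,1]$. Step 2 provides $w_k\in\W$ with $T^k(w_k)\ge(1-t)T^k(u_0^\theta)+tT^k(u_1^\theta)$. Along a subsequence, $w_k\to w\in\W$. Lemma~\ref{L:basic}(iii) then gives
$$
\pi_w(x_i)\ge\limsup_kT_i^k(w_k)\ge(1-\theta)\big[(1-t)\pi_{u_0}(x_i)+t\pi_{u_1}(x_i)\big].
$$
Let $\theta\to0$ and use Lemma~\ref{L:basic}(iii) once more. In view of Lemma~\ref{L:basic}(ii), this shows that $P(Z)$ is convex.
\end{proof}

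\subsection{The equivalences}

\begin{proof}[Proof of Corollary~\ref{C:joint}]
Suppose $q_0,q_1\in\Sigma_x$, but $\sigma_x(q')<0$ at some $q'$ between them. Let $q$ be the point of $[q_0,q']\cap\Sigma_x$ closest to $q'$. Then $\sigma_x(q)=0\le\sigma_x(q_1)$ and $D\sigma_x(q)\cdot(q_1-q)\le0$, contradicting \hyp{C2w}. So $\Sigma_x$ is convex. The stated condition implies (c) by Theorem~\ref{T:suff}, and (c) implies (g) by Lemma~\ref{L:basic}(ii).

Assume (g). By \hyp{C1}, $\Sigma_x$ lies in the interior of $K_x$. By \hyp{C2w}, $\sigma_x$ has a unique maximizer $e$, and its radial derivative from $e$ is negative on $\Sigma_x\setminus\{e\}$. We show that every $q\ne e$ with $\sigma_x(q)>0$ is accessible. For each unit vector $\omega$ and level $l\in[0,\sigma_x(e))$ there is a unique $R(\omega,l)>0$ with $\sigma_x(e+R\omega)=l$. The function $R$ is $C^1$ by the implicit function theorem. Since $n\ge2$, there is a smooth path $\omega_t$ of unit vectors from $-e/|e|$ to $(q-e)/|q-e|$. Then
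$$
\gamma(t):=e+R\big(\omega_t,t\sigma_x(q)\big)\,\omega_t
$$
runs from $0$ to $q$, and $\sigma_x(\gamma(t))=t\sigma_x(q)$, as required.

Theorem~\ref{T:nec} now gives $\cross\ge0$ and $D^2\sigma_x\le0$ at every pair in $X\times Y$ with $s>0$ and $D_ys\ne0$. By continuity, it remains to check that such pairs are dense in $\Sigma$. Let $(x,y)\in\Sigma$, so that $y\in Y$. If $D_ys(x,y)\ne0$, move $y$ slightly to make $s>0$, and then move $x$ into $X$. If $D_ys(x,y)=0$, then \hyp{C2w} shows that either $s(x,y)>0$ or $y=\yn$. In both cases a small change of $x$ keeps the pair in $\Sigma$. By \hyp{B1} it also makes $D_ys\ne0$, which returns us to the first case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Theorem~\ref{T:suff} shows that (a) implies (c) and (d). Clearly (c) implies (b), and (d) implies (e) and (f). The measures in (e) form a convex, weakly-$*$ dense set. So do those in (f), by the Weierstrass approximation theorem. Each of (e) and (f) therefore implies (g), by Proposition~\ref{P:unique}. Corollary~\ref{C:joint} shows that (g) implies (a).

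It remains to show that (b) implies (f). Each $u\in\W$ is locally Lipschitz on $X$. At Lebesgue almost every $x$ it is differentiable, and there
$$
\partial^bu(x)=\{y_x(Du(x))\},\qquad Du(x)\in\Sigma_x,\qquad\pi_u(x)=\sigma_x(Du(x))-u(x).
$$
If $u_0,u_1\in\W$ are optimal, their midpoint lies in $\W$ by (b). By \hyp{C2}, it earns strictly more unless $Du_0=Du_1$ holds $\mu$-a.e.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:B3}]
In both parts, \hyp{B3} implies (f) by Theorem~\ref{T:suff}. Suppose \hyp{B3} fails. It then fails on a non-empty open subset of $X\times Y$, from which we choose a point $(\bar x,\bar y)$.

(i) Let $\psi_x(q):=|y_x(q)-\bar y|^2$. A change of $\yn$ only translates the variable $q$, and $\psi_x$ has a non-degenerate interior minimum. By compactness of $\cl X$, there are balls $B^x\subset K_x$ of a fixed radius about these minima on which $D^2\psi_x$ is uniformly positive definite. Choose $\varrho>0$ so that $\{|y-\bar y|\le2\varrho\}$ lies in $Y$ and in every $y_x(B^x)$. Take $\yn$ at distance $\varrho$ from $\bar y$, and let $c(y)=\kappa|y-\bar y|^2$. As $\kappa\to\infty$, we have $\sigma_x/\kappa\to\varrho^2-\psi_x$ in $C^2(K_x)$, uniformly in $x$. So for large $\kappa$, the set $\Sigma$ contains $(\bar x,\bar y)$ and lies in $\{|y-\bar y|<2\varrho\}$, and $\sigma_x$ is strictly concave on $B^x\supset\Sigma_x$. Thus \hyp{C0}--\hyp{C2} hold and (a) fails. By Theorem~\ref{T:main}, (f) fails.

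(ii) Moving $\bar y$ slightly, we may assume it is not efficient for $\bar x$. Then $\nu:=D\sigma_{\bar x}\ne0$ at the point representing $\bar y$. Define $\yn\in Y$ by $D_xb(\bar x,\yn)=D_xb(\bar x,\bar y)-\lambda\nu$, with $\lambda>0$ small. The point representing $\bar y$ is then $\lambda\nu$, and it is accessible along a straight line. By Theorem~\ref{T:nec}, (g) fails. By Proposition~\ref{P:unique}, so does (f).
\end{proof}

\appendix
\section{The agents who gain from a given product}

When the curvature hypothesis holds on all of $\cl X\times\cl Y$, the next lemma follows from Loeper's maximum principle \cite{Loeper,KM10}. Here nothing is known about the curvature outside $\Sigma$, so we prove connectedness and local convexity separately. Using \hyp{B2} to obtain connectedness is in the spirit of Trudinger and Wang \cite{TW}. We then apply the theorem of Tietze and Nakajima \cite{Tietze,Nakajima}: {\em a closed connected subset of $\R^n$ is convex if each of its points has a neighbourhood whose intersection with the set is convex.}

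\begin{lemma}\label{L:buyers}
Assume \hyp{B0}--\hyp{B2} and \BS, and suppose each $\Sigma_x$ is convex. Let $y\in\cl Y$ satisfy $\max_{\cl X}s(\cdot,y)>0$. Then $\{x\in\cl X\mid s(x,y)\ge0\}$ contains the segment seen from $y$ between any two of its points.
\end{lemma}

\begin{proof}
Use the coordinate $p=D_yb(x,y)$, which ranges over a convex body $Q$. Write $x(p)$ for the inverse map and $g(p):=s(x(p),y)$. We must show that $\{g\ge0\}$ is convex. Note that $y\ne\yn$, so $Dg$ never vanishes by \hyp{B1}. Given $x=x(p)$, put $q:=D_xs(x,y)$ and $y_t:=y_x(tq)$. This is the segment from $\yn$ to $y$ seen from $x$.

{\em Step 1: if $Dg(p)\cdot(\hat p-p)\le0$ for all $\hat p\in Q$, then $p$ maximizes $g$.} The hypothesis implies $q\cdot\dot x_0\le0$ for every $C^1$ curve $x_\tau$ in $\cl X$ starting at $x$. For any $x'\in\cl X$,
$$
s(x',y)-s(x,y)=\int_0^1\big[D_yb(x',y_t)-D_yb(x,y_t)\big]\cdot\dot y_t\,dt .
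$$
For fixed $t$, let $x_\tau$ be the segment from $x$ to $x'$ seen from $y_t$. The integrand equals $D^2_{xy}b(x,y_t)[\dot x_0,\dot y_t]=q\cdot\dot x_0\le0$. So $s(x',y)\le s(x,y)$.

{\em Step 2: the set $U:=\{g>0\}\cap\operatorname{int}Q$ is path connected, and dense in $\{g\ge0\}$.} By Step 1, each point $p$ with $g(p)\le0$ has a direction $\hat p-p$ of strict ascent, with $\hat p\in Q$. Density follows. By compactness, there are finitely many points $\hat p_i\in Q$ and Lipschitz cutoffs $\chi_i\ge0$ such that the vector field
$$
V(p):=\sum_i\chi_i(p)(\hat p_i-p)
$$
satisfies $Dg\cdot V\ge0$ on $Q$, with a positive lower bound on $\{g\le0\}$. Each point on a forward trajectory of $V$ is a convex combination of the $\hat p_i$ and the initial point, with positive weight on the latter. So the flow preserves $\operatorname{int}Q$ and $U$, and after some fixed time it carries all of $\operatorname{int}Q$ into $U$. Two points of $U$ are then joined within $U$ by their trajectories and the image of the straight segment between them.

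{\em Step 3: the set $\{g\ge0\}$ is locally convex in $\operatorname{int}Q$.} Let $p\in\operatorname{int}Q$ with $g(p)=0$. Since $\Sigma_x$ is convex and contains $0$ and $q$, we have $(x,y_t)\in\Sigma$ for all $t\in[0,1]$. For $\xi\in\R^n$ put
$$
k(t):=\partial_\tau^2\,s(x(p+\tau\xi),y_t)\big|_{\tau=0}.
$$
By \eqref{cross} and \BS, $k$ is convex. We have $k(0)=0$ because $s(\cdot,\yn)=0$, and $k'(1)=0$ because $D_yb(x(p+\tau\xi),y)$ is affine in $\tau$. Hence $k$ is non-increasing, and $D^2g(p)[\xi,\xi]=k(1)\le0$. This holds at every interior zero of $g$. By the implicit function theorem, near each such zero the set $\{g\ge0\}$ is the epigraph of a function with non-negative Hessian.

{\em Step 4: conclusion.} Join two points of $U$ by a path in $U$, and let $Q'\subset\operatorname{int}Q$ be the convex hull of this path. The component of $\{g\ge0\}\cap Q'$ containing the path is compact, connected and locally convex. By the Tietze--Nakajima theorem it is convex, so $g\ge0$ on the straight segment between the two points. Since $U$ is dense in $\{g\ge0\}$, the latter set is convex.
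\end{proof}

\begin{thebibliography}{99}

\bibitem{Armstrong} M.~Armstrong, Multiproduct nonlinear pricing, {\em Econometrica} 64 (1996), 51--75.

\bibitem{Carlier} G.~Carlier, A general existence result for the principal-agent problem with adverse selection, {\em J. Math. Econom.} 35 (2001), 129--150.

\bibitem{CarlierZhang} G.~Carlier and K.~S.~Zhang, Existence of solutions to principal-agent problems with adverse selection under minimal assumptions, {\em J. Math. Econom.} 88 (2020), 64--71.

\bibitem{FKM} A.~Figalli, Y.-H.~Kim and R.~J.~McCann, When is multidimensional screening a convex program?, {\em J. Econom. Theory} 146 (2011), 454--478. Numbering follows the December 2009 preprint arXiv:0912.3033.

\bibitem{KM10} Y.-H.~Kim and R.~J.~McCann, Continuity, curvature, and the general covariance of optimal transportation, {\em J. Eur. Math. Soc.} 12 (2010), 1009--1040.

\bibitem{KM12} Y.-H.~Kim and R.~J.~McCann, Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular), {\em J. Reine Angew. Math.} 664 (2012), 1--27.

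\bibitem{LTV} F.~L\'eger, G.~Todeschi and F.-X.~Vialard, Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures, arXiv:2409.18112.

\bibitem{Loeper} G.~Loeper, On the regularity of solutions of optimal transportation problems, {\em Acta Math.} 202 (2009), 241--283.

\bibitem{MTW} X.-N.~Ma, N.~S.~Trudinger and X.-J.~Wang, Regularity of potential functions of the optimal transportation problem, {\em Arch. Ration. Mech. Anal.} 177 (2005), 151--183.

\bibitem{MadaraszPrat} K.~Madar\'asz and A.~Prat, Sellers with misspecified models, {\em Rev. Econ. Stud.} 84 (2017), 790--815.

\bibitem{MRZ} R.~J.~McCann, C.~Rankin and K.~S.~Zhang, $C^{1,1}$ regularity for principal-agent problems, arXiv:2303.04937.

\bibitem{McCannZhang} R.~J.~McCann and K.~S.~Zhang, On concavity of the monopolist's problem facing consumers with nonlinear price preferences, {\em Comm. Pure Appl. Math.} 72 (2019), 1386--1423.

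\bibitem{MussaRosen} M.~Mussa and S.~Rosen, Monopoly and product quality, {\em J. Econom. Theory} 18 (1978), 301--317.

\bibitem{Nakajima} S.~Nakajima, \"Uber konvexe Kurven und Fl\"achen, {\em T\^ohoku Math. J.} 29 (1928), 227--230.

\bibitem{Pass} B.~Pass, Convexity and multi-dimensional screening for spaces with different dimensions, {\em J. Econom. Theory} 147 (2012), 2399--2418.

\bibitem{RochetChone} J.-C.~Rochet and P.~Chon\'e, Ironing, sweeping, and multidimensional screening, {\em Econometrica} 66 (1998), 783--826.

\bibitem{Tietze} H.~Tietze, \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen, {\em Math. Z.} 28 (1928), 697--707.

\bibitem{TW} N.~S.~Trudinger and X.-J.~Wang, On strict convexity and continuous differentiability of potential functions in optimal transportation, {\em Arch. Ration. Mech. Anal.} 192 (2009), 403--418.

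\end{thebibliography}

\end{document}
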